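# Price Counterfactuals without Faithfulness: Non-Identification and Sharp Worst-Case Rates with Nearly Exogenous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borusyak, Chen, Hull, and Lei (2026) identify price counterfactuals with endogenous product characteristics under a condition they call faithfulness. We ask what remains when that condition is dropped. We consider a randomized instrument with full support, a strong proxy, and a demand index whose conditional density has bounded log-derivatives. With two or more products, we construct a pricing rule under which completeness holds but price counterfactuals are not identified. Under this rule, price equals the instrument in almost all markets and is always within $\eta$ of it, for arbitrarily small $\eta$. We then find the exact order of the worst-case error over pricing rules and over rival models that differ from the truth by a map with $k$ bounded derivatives. It is $\eta^{k/2}$ with several products and $\eta^k$ with one. In a logistic location design, using only recentered-instrument moments raises it to $(\log 1/\eta)^{-k}$.

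## 1. Introduction

Nonparametric identification of demand is usually traced to two properties of the instruments: exogeneity and completeness (Newey and Powell, 2003). Berry and Haile (2014) show that these suffice when the instruments include exogenous product characteristics. Borusyak, Chen, Hull, and Lei (2026, henceforth BCHL) let the characteristics be endogenous. Their model is

$$S=\sigma(\delta,P),\qquad Z\perp\!\!\!\perp\delta\mid X. \tag{1}$$

Here $S$ and $P$ are the shares and prices of $J$ products, $\delta$ is an unobserved index, $X$ is a characteristic, and $Z$ is a price instrument. If $P=Z$, completeness identifies every price counterfactual. For other pricing rules BCHL assume *faithfulness*: a function of $(\delta,P)$ that is mean-independent of $Z$ given $X$ cannot depend on $P$. They interpret this as a technical way of saying that $Z$ is a strong instrument for $P$ and $X$ is a strong proxy for $\delta$.

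Can faithfulness then be replaced by direct conditions on instrument and proxy strength? If not, how wrong can a model that fits the data be?

We show that identification can fail arbitrarily close to the case $P=Z$. Take $J\ge2$ and any invertible demand system. Take a randomized instrument and a complete proxy whose distributions satisfy the smoothness conditions of Section 2.1. We construct a pricing rule with $P=Z$ in, say, 99% of markets and $\|P-Z\|_\infty\le\eta$ in all of them. The Berry–Haile completeness condition holds, and $Z$ is complete for $P$ even conditional on $(X,\delta)$. Yet a second demand system, differing from the first by a smooth change of index, satisfies (1) exactly and predicts different counterfactuals. When the truth is logit, the two can disagree about elasticities by as much as 50%, however small $\eta$ is.

We also show that this example is the worst possible, up to constants, under a rank condition on the proxy. Suppose the conditional mean of $\|P-Z\|_\infty$ is at most $\eta$, and rival models differ from the truth by a map with $k$ bounded derivatives. The largest counterfactual error that can escape detection has the following order.

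| Restriction used | $J=1$ | $J\ge2$ |
|---|---|---|
| Full independence, as in (1) | $\eta^{k}$ | $\eta^{k/2}$ |
| Recentered instruments (logistic design) | $(\log1/\eta)^{-k}$ | $(\log1/\eta)^{-k}$ |

The upper bounds need neither faithfulness nor a model of pricing. The lower bounds hold under completeness. The construction also shows that the tail condition in BCHL's location-scale result, which they suspect is inessential, cannot simply be removed.

This paper relates to two literatures. The first studies identification of demand. The closest result is the example in BCHL's Appendix B.4, where completeness holds and faithfulness fails. That example also yields a rival index, $\delta+\mathbf 1\{P>0\}$. But the rival is discontinuous, and it survives because the instrument never changes the sign of $P$, so $Z$ is not complete for $P$ given $X$. Benkard and Berry (2006) obtain non-identification from rotations that preserve the distribution of the unobservable. A complete proxy rules out every nontrivial map that preserves all the distributions of $\delta$ given $X$. We use maps that preserve them approximately and let the pricing rule absorb the error.

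The second literature studies counterfactuals in invertible causal models. Nasr-Esfahany, Alizadeh, and Shah (2023) and Braun, Daoud, and Peña (2026) obtain point identification from a rank condition on conditional densities, when treatment is exactly unconfounded given covariates. Our rank condition is a uniform variant of theirs, and our upper bound quantifies their conclusion under confounding. For one product we also use the familiar monotonicity argument (Matzkin, 2003). Our construction borrows the idea of correcting a density one patch at a time from Moser (1965). That completeness is sensitive to small perturbations is known from Andrews (2017) and Canay, Santos, and Shaikh (2013).

Section 2 gives the example and the matching bound. Section 3 relates them to BCHL's moment conditions and sufficient conditions. Section 4 discusses implications, and Section 5 concludes. All proofs are in Appendix A.

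## 2. Theory

### 2.1. Setup

Let $\delta,X,P,Z$ take values in $\mathbb R^J$, where $P$ may be read as log price. BCHL begin from three assumptions.

**Assumption 1.** For each $p$, the map $d\mapsto\sigma(d,p)$ is one-to-one.

**Assumption 2.** $(\delta,P)\mid(X,Z)$ is complete: an integrable $h(\delta,P)$ with $\mathbb E[h\mid X,Z]=0$ vanishes almost surely. Equivalently, $(S,P)\mid(X,Z)$ is complete.

**Assumption 3.** $Z\perp\!\!\!\perp\delta\mid X$.

We fix any $\sigma$ satisfying Assumption 1. We also fix a distribution of $(\delta,X,Z)$ with the following properties, the first of which implies Assumption 3.

**Assumption 4 (Design).** For some $K<\infty$:

(a) $Z$ is independent of $(\delta,X)$ and has a positive density $g$ on $\mathbb R^J$, with $\log g$ $K$-Lipschitz.

(b) $X$ takes values in an open set $\mathcal X$ and has a positive density there.

(c) Given $X=x$, $\delta$ has a positive density $f_x$ on $\mathbb R^J$, with $\log f_x(d)$ $K$-Lipschitz in $x$. Its derivatives in $d$ up to order two are jointly continuous in $(x,d)$ and satisfy $\|\nabla f_x\|,\|\nabla^2f_x\|\le Kf_x$.

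**Assumption 5 (Strong proxy).**

(a) $\delta\mid X$ is complete.

(b) There is $\kappa>0$ such that, for every $d$ and every unit vector $e$, some $x,x'\in\mathcal X$ satisfy
$$f_x(d)\ge\kappa,\qquad f_{x'}(d)\ge\kappa,\qquad e\cdot\nabla\log(f_{x'}/f_x)(d)\ge\kappa .$$

The leading example is the *logistic design*. In it, $Z$ satisfies Assumption 4(a) and $\delta=X+\xi$. The characteristic $X$ is integrable with a positive density on $\mathbb R^J$, and the $\xi_j$ are independent standard logistic variables, independent of $X$. Appendix A.6 verifies the assumptions for this design. Assumption 4(c) excludes Gaussian shocks.

A *pricing rule* is a conditional distribution of $P$ given $(\delta,X,Z)$. We say it has *residual at most $\eta$* if

$$\mathbb E\big[\|P-Z\|_\infty\mid\delta,X,Z\big]\le\eta\quad\text{a.s.} \tag{2}$$

The residual $P-Z$ may depend on $(\delta,X,Z)$ in any way.

A *rival* is a map $H(d,p)$ such that each $H_p=H(\cdot,p)$ is a bijection of $\mathbb R^J$. It defines an index $\check\delta=H(\delta,P)$ and a demand system $\check\sigma(d,p)=\sigma(H_p^{-1}d,p)$. These reproduce $S$ in every market and inherit Assumptions 1 and 2. The rival is *observationally equivalent* to the truth if

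$$H(\delta,P)\perp\!\!\!\perp Z\mid X. \tag{3}$$

Consider a market with index $d$ and price $p$. At a new price $p'$, its true shares are $\sigma(d,p')$, while the rival predicts $\sigma(H_{p'}^{-1}H_pd,\,p')$. We measure the error in index units:

$$\Delta_H(d,p,p')=\|H_{p'}^{-1}H_pd-d\|,\qquad \Delta(H)=\sup_{d,p,p'}\Delta_H(d,p,p').$$

A price-independent relabeling of $\delta$ has $\Delta(H)=0$.

Fix an integer $k\ge1$ and $L\ge2$. Let $\mathcal H_k$ be the set of $C^k$ rivals whose partial derivatives of orders $1,\dots,k$ have norm at most $L$ and whose inverses $H_p^{-1}$ are $L$-Lipschitz. Throughout, $c$, $C$ and $\eta_0$ are positive constants that depend only on $J,K,\kappa,k,L$ and the number $\varepsilon$ below.

### 2.2. An observationally equivalent demand system

Let $J\ge2$ and $A(t)=a\sin(t/\rho)$. Our rival is a composition of two shears, with coordinates

$$H^1=d_1+A(d_2+p_1),\qquad H^2=d_2+A(H^1+p_2),\qquad H^j=d_j\quad(j>2). \tag{4}$$

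**Proposition 1.** *Let $J\ge2$, let Assumptions 4 and 5(a) hold, and fix $\varepsilon\in(0,1/4]$. There are $c,\eta_0>0$ such that, for $0<\eta\le\eta_0$, $\rho=c\sqrt\eta$ and any $a\in(0,\rho]$, some pricing rule has the following properties.*

1. *$\|P-Z\|_\infty\le\eta$ and $\Pr(P=Z\mid\delta,X,Z)\ge1-\varepsilon$, almost surely.*
2. *Assumption 2 holds. Moreover, $P\mid Z$ is complete conditional on almost every value of $X$, and conditional on almost every value of $(X,\delta)$.*
3. *The rival (4) satisfies (3).*

*In particular, price counterfactuals are not identified.*

The rival model also has a randomized instrument and a complete proxy. Indeed, (3) gives $Z\perp\!\!\!\perp(\check\delta,X)$, and Assumption 2 then makes $\check\delta\mid X$ complete.

To see the size of the disagreement, suppose $\sigma$ is a differentiable function of $d-\alpha p$, as in logit or nested logit. Differentiating the rival's prediction at the observed price gives

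$$\frac{\partial\check\sigma}{\partial p_1}=\Big[1+\frac{a}{\alpha\rho}\cos\frac{\delta_2+P_1}{\rho}\Big]\frac{\partial\sigma}{\partial p_1}.$$

With $\alpha=2$ and $a=\rho$, the rival's elasticities range from one half to three halves of the true ones, for every $\eta$.

The logic of the construction is as follows. Each $H_p$ preserves volume, so it changes the density $f_x$ only by a relative amount of order $a$. That change oscillates on the scale $\rho$, so it can be undone by moving probability mass a distance of order $a\rho$. A price residual of size $\eta$ can move $\check\delta$ by about $a\eta/\rho$. This is enough when $\rho^2\lesssim\eta$.

The proof must make the correction exact, including near points where $A'=0$ and prices have almost no effect on $\check\delta$. It must also deliver completeness. We obtain that by letting pricing vary slightly across regions of $\mathcal X$.

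### 2.3. What remains identified

The rival (4) oscillates. The next result shows that every observationally equivalent rival in $\mathcal H_1$ with different counterfactuals must do so. Fix a target price $p'$ and write

$$v(d,p)=H_{p'}^{-1}H_pd-d,\qquad \bar v=\sup\|v\|,\quad \Lambda_d=\sup\|D_dv\|,\quad \Lambda_p=\sup\|D_pv\|.$$

**Proposition 2.** *Let Assumptions 4 and 5(b) hold, and let the pricing rule have residual at most $\eta\le\eta_0$. If $H\in\mathcal H_1$ satisfies (3), then*

$$\bar v\le C\big(\sqrt{\eta\Lambda_d\Lambda_p}+\eta\Lambda_p\big). \tag{5}$$

*If $J=1$, then $\bar v\le C\eta\Lambda_p$.*

Thus $\sqrt\eta$ acts as a resolution limit. If an error varies on the scale $\rho$, meaning that $\Lambda_d,\Lambda_p\le\bar v/\rho$, then it must vanish once $\rho$ exceeds a constant multiple of $\sqrt\eta$.

The proof uses the likelihood ratios $f_{x'}/f_x$. When $P=Z$, a rival must leave these unchanged as price moves, which pins down the index. When $P\ne Z$, only their local averages are approximately unchanged. Choosing the size of the averaging window gives (5).

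Let $W_k(\eta)$ be the supremum of $\Delta(H)$ over pricing rules satisfying (2) and Assumption 2, and over $H\in\mathcal H_k$ satisfying (3). BCHL's Proposition 1 gives $W_k(0)=0$.

**Proposition 3.** *Let Assumptions 4 and 5 hold and let $0<\eta\le\eta_0$. Then*

$$c\,\eta^{k/2}\le W_k(\eta)\le C\eta^{k/2}\quad(J\ge2),\qquad c\,\eta^{k}\le W_k(\eta)\le C\eta^{k}\quad(J=1).$$

*The upper bounds do not use Assumption 2. For $J\ge2$, the lower bound is attained by a pricing rule as in Proposition 1 and holds in most markets: for every $p'$,*
$$\Pr\{\Delta_H(\delta,P,p')\ge c\,\eta^{k/2}\}\ge1-2\varepsilon .$$

The single-product rate is better because the line has no shears. A displacement of size $a$ must then be undone in full, which requires $\rho\lesssim\eta$.

## 3. Relationship to recentered instruments and faithfulness

### 3.1. How much do first moments reveal?

BCHL screen rivals by their orthogonality to recentered instruments (Borusyak and Hull, 2023). Using all such instruments amounts to replacing (3) by

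$$\mathbb E[H(\delta,P)\mid X,Z]=\mathbb E[H(\delta,P)\mid X]. \tag{6}$$

Define $W_k^{\rm rec}(\eta)$ like $W_k(\eta)$, with (6) in place of (3). Both vanish at $\eta=0$, but they behave very differently near zero.

**Proposition 4.** *In the logistic design, for every $J\ge1$ and $0<\eta\le\eta_0$,*
$$c\,(\log1/\eta)^{-k}\le W_k^{\rm rec}(\eta)\le C(\log1/\eta)^{-k}.$$

Conditional means see a rival only after convolution with the density of $\xi$, which damps oscillations exponentially. The same mechanism produces logarithmic rates in deconvolution (Fan, 1991). Here it limits what (6) reveals even with infinite data.

### 3.2. Can the restrictions on the index be dropped?

BCHL's Proposition 7 allows arbitrary pricing when $\delta\mid X$ follows a smooth, nearly homoskedastic location-scale model. It requires the characteristic function of the shock to decay polynomially. Under completeness, it concludes that $H(\delta,P)$ is free of $P$ whenever $\mathbb E[H\mid X,Z]$ is a linear function of $X$ plus a sufficiently smooth remainder. The logistic design meets all of these conditions except polynomial decay.

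**Proposition 5.** *In the logistic design with $J\ge2$, the pricing rule in Proposition 1 can be chosen so that $\mathbb E[H(\delta,P)\mid X,Z]-X$ is an infinitely differentiable, compactly supported function of $X$.*

The conclusion of their result therefore fails with logistic shocks. This is so even though the true index is linear and the true characteristics are exogenous.

## 4. Practical Implications

First, a good first-stage fit and a predictive characteristic do not establish faithfulness. In Proposition 1 the fit is as close to perfect as one likes. Point identification needs a further restriction, such as one of BCHL's conditions on pricing or on the index.

Second, a good first stage does limit the error when it is combined with smoothness. Proposition 3 requires no knowledge of how the price residual is generated.

Third, when faithfulness is in doubt, the independence in Assumption 3 is worth using in full. In the logistic design it turns a logarithmic guarantee into a polynomial one. One can use it by interacting recentered instruments with nonlinear functions of the candidate index.

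These are worst-case statements. Our pricing rules are built to conceal a given rival, and we do not claim that they are typical. Like model (1), our analysis imposes neither a model of firm conduct nor Slutsky symmetry.

## 5. Conclusion

With several products, BCHL's identification result for exogenous prices does not extend to nearly exogenous prices under completeness alone. In the designs we study, what extends is approximate identification at resolution $\sqrt\eta$, and this order cannot be improved. We have not studied estimation.

## Appendix A. Detailed Statements and Proofs

Assumption 4(c) gives $f_x(d')\le e^{K\|d'-d\|}f_x(d)$, and hence $f_x\le C$. We use both facts freely. The coordinate vectors are $e_1,\dots,e_J$.

### A.1. Pricing rules and completeness

For $\theta\in(0,1]$, let $\nu$ put mass $1-\theta$ at zero and spread mass $\theta$ uniformly on $[-\eta,\eta]$. In all our examples, the law of $(\delta,P-Z)$ given $(X,Z)=(x,z)$ is

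$$f_x(d)\,Q(d,u\mid x,z)\,\mathrm dd\,\nu^J(\mathrm du),$$

where $Q\ge0$ and $\int Q\,\nu^J(\mathrm du)=1$ for almost every $d$. We call $Q$ a *tilt*. Unless stated otherwise, $\theta=2\varepsilon/(3J)$.

**Lemma A.1.** *If $Q\le3/2$ and $\eta\le\eta_0$, then part 1 of Proposition 1 holds, as do both conditional completeness claims in part 2.*

*Proof.* We have $\Pr(P\ne Z\mid\delta,X,Z)\le\frac32J\theta=\varepsilon$.

Now condition on $X$, or on $(X,\delta)$. Then $Z$ still has density $g$, and the density of $P-Z$ given $Z$ with respect to $\nu^J$ is at most $3/2$. Suppose $h(P)$ is integrable with mean zero given $Z$. Then $N=\int|h|g$ is finite, and for almost every $z$,

$$(1-\varepsilon)|h(z)|\le\tfrac32\int_{u\ne0}|h(z+u)|\,\nu^J(\mathrm du).$$

Integrating against $g$ gives $(1-\varepsilon)N\le\varepsilon e^{K\sqrt J\eta}N$, so $N=0$ for small $\eta$. Since $P$ is absolutely continuous, $h(P)=0$. ∎

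Enumerate the quadruples $(D_n,V_n,V_n',U_n)$ of nonempty bounded open boxes in $\mathbb R^J$ with rational vertices such that $\|p-z\|_\infty<\eta$ for all $p\in V_n\cup V'_n$ and $z\in U_n$. Set

$$w_n(d,p)=\mathbf 1_{D_n}(d)\Big(\frac{\mathbf 1_{V_n}(p)}{|V_n|}-\frac{\mathbf 1_{V'_n}(p)}{|V'_n|}\Big).$$

Choose disjoint open balls $B_n^+$ inside a compact subset of $\mathcal X$. Let $B_n$ be concentric with $B_n^+$, with half its radius.

For $(x,z)\in B_n\times U_n$, *adding $\tau w_n$* means adding the signed measure $\tau w_n\,\mathrm dd\,\mathrm dp$ to the conditional law of $(\delta,P)$. This leaves the law of $\delta$ unchanged. It changes the tilt by at most $\tau(2\eta/\theta)^J|w_n|/f_x$, which is uniformly below $1/4$ for small $\tau>0$.

**Lemma A.2.** *Let Assumptions 4 and 5(a) hold. Let $Q^0$ and $Q$ be tilts with values in $[1/2,3/2]$, and let $Q^0$ be continuous in $x$. Suppose that for every $n$ there is $\tau_n>0$ such that, for $z\in U_n$:*

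- *$Q=Q^0$ when $x\in B_n^+\setminus B_n$;*
- *$Q$ is obtained from $Q^0$ by adding $\tau_nw_n$ when $x\in B_n$.*

*Then Assumption 2 holds under $Q$.*

*Proof.* Let $h$ be integrable with $\mathbb E[h(\delta,P)\mid X,Z]=0$. The pair $(\delta,P)$ has a Lebesgue density that is locally bounded below, so $h$ is locally integrable. Define

$$\Phi_n(x)=\int_{U_n}\iint h(d,z+u)f_x(d)\,Q^0(d,u\mid x,z)\,\mathrm dd\,\nu^J(\mathrm du)\,g(z)\,\mathrm dz .$$

Since $Q\ge1/2$, the function $|h(d,z+u)|f_{x_*}(d)g(z)$ is integrable for some $x_*$. Also $f_x\le e^{K\|x-x_*\|}f_{x_*}$. By dominated convergence, $\Phi_n$ is continuous.

The moment condition gives $\Phi_n=0$ almost everywhere on $B_n^+\setminus B_n$. It gives $\Phi_n=-\tau_n\Pr(Z\in U_n)\iint hw_n$ almost everywhere on $B_n$. Continuity at the boundary of $B_n$ forces $\iint hw_n=0$.

Hence, for each rational box $D$, the function $p\mapsto\int_Dh(d,p)\,\mathrm dd$ has equal averages over any two rational boxes in a cube of side $\eta/2$. By Lebesgue differentiation, it is almost everywhere constant on each such cube, and therefore on $\mathbb R^J$.

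Put $h_0(d)=\int_{[0,1]^J}h(d,p)\,\mathrm dp$. Then $h-h_0$ integrates to zero over every rational box in $\mathbb R^{2J}$, so $h=h_0$ almost everywhere. Finally $\mathbb E[h_0(\delta)\mid X]=0$, and Assumption 5(a) gives $h_0=0$. ∎

### A.2. Proof of Proposition 1

Fix $z$ and define

$$\omega_1(y_2)=\Big|\cos\frac{y_2+z_1}{\rho}\Big|,\qquad \omega_2(y_1)=\Big|\cos\frac{y_1+z_2}{\rho}\Big|.$$

The weight $\omega_i$ measures how far the price residual can move mass in direction $e_i$. The next lemma solves a divergence equation with a flux that vanishes where these weights do.

**Lemma A.3.** *Let $I_1\times I_2$ be a square whose side $l$ is an integer multiple of $\pi\rho$. Let $R$ be measurable and vanish outside the square, with $|R|\le N$ and $\int R=0$. Then $R=\partial_1F_1-\partial_2F_2$, where each $F_i$ vanishes outside the square, is Lipschitz in $y_i$, depends linearly on $R$, and satisfies*

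$$|\partial_iF_i|\le CN,\qquad |F_i|\le CNl\,\omega_i .$$

*Proof.* The functions $\beta_1(y_1)=\frac{\pi}{2l}\omega_2(y_1)\mathbf 1_{I_1}$ and $\beta_2(y_2)=\frac\pi{2l}\omega_1(y_2)\mathbf 1_{I_2}$ are probability densities.

Let $R'=R\,\mathbf 1\{\omega_2(y_1)\le\omega_1(y_2)\}$. For $s\in[0,1]$, the set $\{y_1\in I_1:\omega_2(y_1)\le s\}$ has length $\frac{2l}\pi\arcsin s\le ls$. Therefore

$$\int|R'(y_1,y_2)|\,\mathrm dy_1\le Nl\,\omega_1(y_2).$$

With $\bar R(y_2)=\int R'\,\mathrm dy_1$ and $M=\int R'$, write

$$R'=\big[R'-\beta_1\bar R\big]+\big[\beta_1(\bar R-M\beta_2)\big]+M\beta_1\beta_2 .$$

Both brackets are bounded by $CN$. The first integrates to zero in $y_1$, and its primitive in $y_1$ is at most $2Nl\omega_1$ in absolute value. The second integrates to zero in $y_2$, and its primitive in $y_2$ is at most $2Nl^2\beta_1\le\pi Nl\omega_2$ in absolute value.

Decompose $R-R'$ in the same way, with the coordinates exchanged. Its last term is $-M\beta_1\beta_2$, which cancels the one above. The remaining primitives sum to $F_1$ and $-F_2$. ∎

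Each $H_p$ in (4) fixes the coordinates $j>2$ and preserves area in every $(d_1,d_2)$-plane. The image of $w_n\,\mathrm dd\,\mathrm dp$ under $H$ therefore has density $\check w_n(d)=\int w_n(H_p^{-1}d,p)\,\mathrm dp$. This function is bounded, has compact support, and integrates to zero on every such plane.

**Lemma A.4.** *Let $\rho=c\sqrt\eta$ with $c$ small, $\eta\le\eta_0$ and $0<a\le\rho$.*

*(a) There is a tilt $Q^0\in[3/4,5/4]$, continuous in $x$, under which $H(\delta,P)$ has density $f_x$ given any $(x,z)$.*

*(b) For each $n$ and all sufficiently small $\tau\ge0$, there is a tilt in $[3/4,5/4]$ under which $H(\delta,P)$ has density $f_x+\tau\check w_n$ given any $(x,z)\in B_n\times\mathbb R^J$.*

*Proof.* Fix $(x,z)$. Write $f=f^{(1)}=f_x$, and let $f^{(2)}$ be the desired density. We take $\eta_0$ small enough that $\rho\le1$ and $2\eta<\pi\rho$.

**Step 1: coordinates.** Define

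$$t_1(y,u_1)=-A(y_2+z_1+u_1),\qquad t_2(y,u_2)=A(y_1+z_2+u_2).$$

Since $t_i$ does not depend on $y_i$, each map $y\mapsto y+t_ie_i$ is a volume-preserving bijection. By (4),

$$d=y+t_1e_1\quad\Longrightarrow\quad H(d,z+u)=y+t_2e_2 .$$

So we seek a density $\Gamma(y,u)$, with respect to $\mathrm dy\,\nu^J(\mathrm du)$, under which $y+t_ie_i$ has density $f^{(i)}$ for $i=1,2$. Put

$$m_i(y)=\int f^{(i)}(y+t_ie_i)\,\nu(\mathrm du_i).$$

**Step 2: a small flux.** We claim that

$$m_2-m_1=\partial_1F_1-\partial_2F_2,\qquad |\partial_iF_i|\le Caf,\qquad |F_i|\le Ca\rho\,\omega_if. \tag{7}$$

First take $f^{(2)}=f$. Then $|m_i-f|\le Caf$. For $\{i,j\}=\{1,2\}$ we have $t_i=\partial_jT_i$, where $T_i$ is a cosine of amplitude $a\rho$ that does not depend on $y_i$. Taylor's formula gives

$$f(y+t_ie_i)-f(y)=\partial_j(T_i\partial_if)-\partial_i(T_i\partial_jf)+\partial_i\Big(t_i^2\int_0^1(1-\lambda)\,\partial_if(y+\lambda t_ie_i)\,\mathrm d\lambda\Big).$$

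Integrating over $u_i$ shows that $m_2-m_1=\operatorname{div}G$. Here the divergence is in $(y_1,y_2)$, and $G$ is $C^1$ with $\|G\|\le C(a\rho+a^2)f\le Ca\rho f$.

Take a smooth partition of unity of the plane whose members $\chi$ have $\|\nabla\chi\|\le C/\rho$ and are supported in squares of side $\pi\rho$ with bounded overlap. On every $(y_1,y_2)$-plane, $\operatorname{div}(\chi G)$ has integral zero and is bounded by $Caf$. On each square, $f$ varies by a bounded factor. Applying Lemma A.3 to each piece and summing gives (7).

In case (b), $m_2$ has the extra term $\tau\int\check w_n(y+t_2e_2)\,\nu(\mathrm du_2)$. This term is bounded by $\tau\sup|\check w_n|$, has zero planar integrals, and is supported in a compact set that does not depend on $z$. Apply Lemma A.3 to it in each plane, using one large square. On compact sets, $f_x$ is bounded below uniformly over $x\in B_n$. So for small $\tau$, uniformly in $(x,z)$, (7) holds with $C+1$ in place of $C$, and $|f^{(2)}-f|\le af$.

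**Step 3: generating the flux with prices.** We construct $r_i(y,u_i)$ such that, for all $\varphi\in C_c^1$,

$$\int r_i\,\nu(\mathrm du_i)=\partial_iF_i,\qquad \iint\varphi(y+t_ie_i)\,r_i\,\nu(\mathrm du_i)\,\mathrm dy=0. \tag{8}$$

Fix all coordinates of $y$ other than $y_i$, and write $t_i'=\partial t_i/\partial u_i$. The zeros of $t_i'$ are $\pi\rho>2\eta$ apart. Let $U$ be the first of the intervals $(0,\eta)$ and $(-\eta,0)$ that contains no zero. Then $t_i$ maps $U$ monotonically onto an interval $I$ of length $l>0$.

On $U$, the function $|t_i'|$ is positive and concave. Its mean $l/\eta$ is thus at least half its supremum. That supremum is at least its value $a\omega_i/\rho$ at zero. Hence

$$\sup_U|t_i'|\le 2l/\eta,\qquad l\ge a\eta\,\omega_i/(2\rho). \tag{9}$$

Let $b$ be the symmetric triangular density on $I$, so that $b\le2/l$ and $|b'|\le4/l^2$. Set

$$r_i=\frac{2\eta}{\theta}\,|t_i'|\,\big[\partial_iF_i(y)\,b(t_i)-F_i(y)\,b'(t_i)\big]\,\mathbf 1_U(u_i).$$

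Under the change of variable $t=t_i$, the measure $r_i\,\nu(\mathrm du_i)$ becomes $(\partial_{y_i}-\partial_t)[F_i(y)b(t)]\,\mathrm dt$. Integrating over $t$ gives the first identity in (8). The second follows by integration by parts, since $(\partial_{y_i}-\partial_t)\varphi(y+te_i)=0$. By (7) and (9),

$$|r_i|\le\frac8\theta\Big(|\partial_iF_i|+\frac{2|F_i|}{l}\Big)\le C\Big(a+\frac{\rho^2}\eta\Big)f. \tag{10}$$

**Step 4: joining the two shears.** By (7), we may define $m=m_1+\partial_1F_1=m_2+\partial_2F_2$. Set

$$\Gamma(y,u)=f^{(1)}(y+t_1e_1)+f^{(2)}(y+t_2e_2)-m(y)+r_1(y,u_1)+r_2(y,u_2).$$

Integrating out $u_2$ leaves $f^{(1)}(y+t_1e_1)+r_1$. By (8), the image of this under $y+t_1e_1$ has density $f^{(1)}$. In the same way, integrating out $u_1$ shows that $y+t_2e_2$ has density $f^{(2)}$.

Let $Q(d,u\mid x,z)=\Gamma(y,u)/f(d)$, where $d=y+t_1e_1$. Both $f^{(2)}(y+t_2e_2)$ and $m(y)$ are within $Caf$ of $f(y)$. Together with (10), this gives

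$$|Q-1|\le C(a+\rho^2/\eta)\le C(c\sqrt\eta+c^2).$$

The constant $C$ does not depend on $c$, so the bound is at most $1/4$ for small $c$.

All the formulas are jointly measurable. In case (a), $\Gamma(y,u)$ is a finite linear combination of values, and integrals over bounded sets, of $f_x$ and its first two derivatives. The weights do not depend on $x$. So $Q^0$ is continuous in $x$. ∎

*Proof of Proposition 1.* Choose small $\tau_n>0$, and define the tilt $Q$ as follows.

- For $x\notin\bigcup_nB_n$, use $Q^0$.
- For $x\in B_n$ and $z\in U_n$, use $Q^0$ and add $\tau_nw_n$.
- For $x\in B_n$ and $z\notin U_n$, use Lemma A.4(b) with $\tau=\tau_n$.

Then $Q\in[1/2,3/2]$. The conditional density of $H(\delta,P)$ is $f_x+\sum_n\mathbf 1_{B_n}(x)\tau_n\check w_n$, which does not depend on $z$. This proves part 3. Lemmas A.1 and A.2 give parts 1 and 2.

Finally, $H(d,p)\ne H(d,p')$ for Lebesgue-almost every $(d,p,p')$, so by Assumption 1 the two models predict different shares. In both models, the law of the index and price given $(x,z)$ dominates Lebesgue measure on $\mathbb R^J\times(z+[-\eta,\eta]^J)$. Identification therefore fails even for changes between prices that can occur at the same index and the same $(X,Z)$, which is what BCHL's formal definition requires. ∎

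### A.3. Proof of Proposition 2

Write $\Psi_p=H_{p'}^{-1}H_p$. Then $\Psi_{p'}$ is the identity and $\Psi_P(\delta)\perp\!\!\!\perp Z\mid X$. The maps $\Psi_p$ and $\Psi_p^{-1}$ are $M$-Lipschitz for a constant $M=M(J,L)\ge1$, and $\Lambda_d,\Lambda_p\le C$. Assume $\bar v>0$. We allow $\bar v=\infty$ for now.

**Step 1: approximate invariance.** Let $\varphi$ be bounded and Lipschitz. Suppose it is constant on each component of the complement of a closed ball $B(y_0,r)$. We claim that for all $x$ and $p$,

$$\Big|\int[\varphi(\Psi_pd)-\varphi(d)]f_x(d)\,\mathrm dd\Big|\le C\eta\Lambda_p\operatorname{Lip}(\varphi)\,(r+\min\{\bar v,1\})^J. \tag{11}$$

If $\delta\notin B(y_0,r+\bar v)$, then $\varphi(\Psi_P\delta)=\varphi(\Psi_Z\delta)$. The remaining event has conditional probability at most $C(r+\min\{\bar v,1\})^J$. By (2), replacing $P$ by $z$ therefore changes $\mathbb E[\varphi(\Psi_P\delta)\mid X=x,Z=z]$ by at most the right side of (11).

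That expectation does not depend on $z$. So $\int\varphi(\Psi_zd)f_x(d)\,\mathrm dd$ changes by at most twice this amount between almost any two values of $z$, for almost every $x$. By continuity the same holds for all values. Comparing $z=p$ with $z=p'$ proves (11).

**Step 2: likelihood ratios.** Let $t_0$ and $c_1$ be small constants, chosen below. Suppose $v(d_0,p)=te$, where $\|e\|=1$ and $0<t\le t_0$. Choose $x,x'$ for $(d_0,e)$ by Assumption 5(b), and put $\ell=f_{x'}/f_x$. On $B(d_0,1)$ we have $f_x\ge c$, and $\ell$ and its first two derivatives are bounded by $C$. Also $e\cdot\nabla\ell(d_0)\ge c$.

With the convention $t/0=\infty$, set

$$r=c_1\min\{1,t/\Lambda_d\},\qquad \varphi(y)=\big(1-\|y-\Psi_pd_0\|/r\big)_+ .$$

If $\varphi(\Psi_pd)>0$, then $\|d-d_0\|\le Mr\le Mc_1$ and $\|v(d,p)-te\|\le Mc_1t$. For $c_1$ and $t_0$ small enough, the mean value theorem then gives $\ell(\Psi_pd)-\ell(d)\ge ct$. Moreover, $\varphi(\Psi_pd)\ge1/2$ when $\|d-d_0\|\le r/(2M)$. Hence

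$$
\begin{aligned}
c\,t\,r^J&\le\int\varphi(\Psi_pd)\,[\ell(\Psi_pd)-\ell(d)]\,f_x(d)\,\mathrm dd\\
&=\int[(\varphi\ell)(\Psi_pd)-(\varphi\ell)(d)]f_x(d)\,\mathrm dd-\int[\varphi(\Psi_pd)-\varphi(d)]f_{x'}(d)\,\mathrm dd .
\end{aligned}
$$

Both $\varphi$ and $\varphi\ell$ are $(C/r)$-Lipschitz. Applying (11) twice yields

$$t\,r\le C\eta\Lambda_p\big(1+\min\{\bar v,1\}/r\big)^J. \tag{12}$$

Note that $r\ge ct$, because $\Lambda_d\le C$.

**Step 3: conclusion.** Suppose $\bar v>t_0$. Since $v$ is continuous and $v(\cdot,p')=0$, some point has $t=t_0$. Then (12) gives $c\le C\eta$, which is false for small $\eta$.

So $\bar v\le t_0$, and we may choose a point with $t\ge\bar v/2$. Now $\bar v/r\le C$, and (12) becomes
$$\bar v\min\{1,\bar v/\Lambda_d\}\le C\eta\Lambda_p .$$
This implies (5).

**Step 4: one product.** If $J=1$, then $\Psi_p$ is a homeomorphism of $\mathbb R$ at bounded distance from the identity, so it is increasing. Choose a point with $t=|v(d_0,p)|\ge\bar v/2$. After a reflection, we may assume $v(d_0,p)=t$.

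Take $\varphi(y)=\min\{(y-d_0)_+,t\}$. Then $\varphi(\Psi_pd)-\varphi(d)$ is nonnegative everywhere, and it is at least $t/2$ on $[d_0,d_0+t/2]$. Choose $x$ with $f_x(d_0)\ge\kappa$. By (11), $ct^2\le C\eta\Lambda_pt$. ∎

### A.4. Proof of Proposition 3

**Upper bounds.** We use the Landau–Kolmogorov inequality (Kolmogorov, 1949): for $k\ge2$ and bounded $h\in C^k(\mathbb R)$,
$$\|h'\|_\infty\le C_k\|h\|_\infty^{1-1/k}\|h^{(k)}\|_\infty^{1/k}.$$

For $H\in\mathcal H_k$, the chain rule and the inverse function theorem bound the $k$th derivatives of $v$ by $C$. Applying the inequality along coordinate lines gives $\Lambda_d,\Lambda_p\le C\bar v^{1-1/k}$. This also holds for $k=1$.

Proposition 2 now gives $\bar v^{1/k}\le C\sqrt\eta$ in general, and $\bar v^{1/k}\le C\eta$ if $J=1$. These bounds are uniform in $p'$.

**Lower bound for $J\ge2$.** Apply Proposition 1 with $a=\gamma\rho^k$. The derivatives of $A$ of orders $1,\dots,k$ are bounded by $\gamma$. For a small constant $\gamma$, the rival (4) therefore lies in $\mathcal H_k$, and each $H_p$ is 2-Lipschitz. Thus

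$$\Delta_H(d,p,p')\ge\tfrac12\|H_pd-H_{p'}d\|\ge\tfrac12|A(d_2+p_1)-A(d_2+p_1')|.$$

The supremum of the right side is $a=c\,\eta^{k/2}$.

The marginal log-density of $Z_1$ is $K$-Lipschitz. So, given $\delta$, the phase $(\delta_2+Z_1)/\rho$ modulo $2\pi$ has a density bounded by $C$. It follows that $|A(\delta_2+Z_1)-A(\delta_2+p_1')|\ge ca$ with probability at least $1-\varepsilon$, for small $c$. Since $\Pr(P\ne Z)\le\varepsilon$, the probability claim follows.

**Lower bound for $J=1$.** Take $\theta=1$, $\rho=\eta/\pi$, $a=\rho^k$ and $H(d,p)=d+A(p)$. Then $H\in\mathcal H_k$ and $\Delta(H)=2a$. Let $Q^0=1$ and, for small $\tau_n>0$,

$$Q=1+\sum_n\mathbf 1_{B_n}(x)\,\frac{2\eta\,\tau_n}{f_x(d)}\sum_{j\in\mathbb Z}w_n(d,z+u+2\eta j).$$

Both $Q$ and $H$ depend on $(z,u)$ only through $z+u$ modulo $2\eta$. Since $u$ ranges uniformly over one period, (3) holds. For $z\in U_n$, only the term $j=0$ contributes, so Lemma A.2 gives Assumption 2. ∎

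### A.5. Proof of Proposition 4

The density $q$ of $\xi$ is symmetric, with Fourier transform $\hat q(s)=\prod_j\pi s_j/\sinh(\pi s_j)$.

**Upper bound.** Fix $p,p'$ and let $h=H_p-H_{p'}$. This function is bounded, and its $k$th derivatives are bounded by $2L$. Replacing $P$ by $Z$ changes the conditional mean in (6) by at most $C\eta$. By continuity, $\|q*h\|_\infty\le C\eta$.

Let $\psi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]^J$ and equals one near zero. For $N\ge1$, put $\psi_N=N^J\psi(N\cdot)$. All moments of $\psi$ of positive order vanish, so Taylor's formula gives $\|h-\psi_N*h\|_\infty\le CN^{-k}$.

Define $\zeta_N$ by $\hat\zeta_N(s)=\hat\psi(s/N)/\hat q(s)$. This function and its derivatives up to order $2J$ are supported in $[-N,N]^J$ and bounded by $Ce^{\pi JN}$. Hence $\|\zeta_N\|_{L^1}\le Ce^{4JN}$. Since $\psi_N*h=\zeta_N*(q*h)$,

$$\|h\|_\infty\le CN^{-k}+Ce^{4JN}\eta .$$

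Take $N=\log(1/\eta)/(8J)$, and use $\Delta_H(d,p,p')\le L\|h\|_\infty$.

**Lower bound.** Take $\theta=1/2$, $\rho=1/\log(1/\eta)$, $a=\rho^k/2$ and $H(d,p)=d+A(d_1+p_1)e_1$. Then $H\in\mathcal H_k$ and $\Delta(H)\ge a$.

Write $\bar A(t)=\int A(t+u)\,\nu(\mathrm du)$, and consider

$$Q_\lambda=1+\lambda\big[A(d_1+z_1+u_1)-\bar A(d_1+z_1)\big].$$

The bracket is at most $2a\eta/\rho$ in absolute value. Under $Q_\lambda$, the conditional mean of $A(\delta_1+P_1)$ is $\mu+\lambda V$, where

$$\mu=\int\bar A(d_1+z_1)f_x(d)\,\mathrm dd,\qquad V=\int\operatorname{Var}_{u\sim\nu}[A(d_1+z_1+u)]\,f_x(d)\,\mathrm dd .$$

Both are continuous in $x$. The formula for $\hat q$ gives $|\mu|\le a(\pi/\rho)/\sinh(\pi/\rho)\le Ca\eta^3$. It also gives $\int\cos^2((d_1+t)/\rho)f_x(d)\,\mathrm dd\ge1/4$ for all $t$, when $\rho$ is small.

A variance is half the mean squared difference of two independent draws. Keeping only the pairs in which exactly one draw is the atom at zero, we obtain

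$$V\ge\frac{\theta(1-\theta)}{2\eta}\int_{-\eta}^{\eta}a^2\sin^2\frac{u}{2\rho}\,\mathrm du\ge c\,\frac{a^2\eta^2}{\rho^2}.$$

Let $Q^0=Q_{-\mu/V}$. Then $|Q^0-1|\le C\eta^2\rho\le1/4$, and $A(\delta_1+P_1)$ has conditional mean zero under $Q^0$.

Modify $Q^0$ for $x\in B_n$ as follows. For $z\in U_n$, add $\tau_nw_n$, which makes the conditional mean $\mu_n=\tau_n\iint A(d_1+p_1)w_n$. For $z\notin U_n$, use $Q_\lambda$ with $\lambda=(\mu_n-\mu)/V$. For small $\tau_n$, the resulting tilt lies in $[1/2,3/2]$. It satisfies (2) and (6), and Lemma A.2 gives Assumption 2. ∎

### A.6. The logistic design and Proposition 5

**Verification of the assumptions.** The logistic density has bounded log-derivatives, which gives Assumption 4(c). For Assumption 5(b), take $x=d$ and $x'=d+e$. Then
$$e\cdot\nabla\log(f_{x'}/f_x)(d)=\sum_je^{(j)}\tanh(e^{(j)}/2)\ge\tanh(1/2),$$
where $e^{(j)}$ denotes the $j$th coordinate of $e$.

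For Assumption 5(a), suppose $h(\delta)$ is integrable and $\mathbb E[h(\delta)\mid X]=0$. Writing $\lambda_j=\exp(x_j)$, this says that
$$\int h(d)\prod_j\frac{\exp(d_j)}{(\lambda_j+\exp(d_j))^{2}}\,\mathrm dd=0\quad\text{for all }\lambda\in(0,\infty)^J.$$
Differentiate repeatedly at $\lambda=(1,\dots,1)$. The finite signed measure $h(d)q(d)\,\mathrm dd$ then annihilates every polynomial in the bounded coordinates $(1+\exp(d_j))^{-1}$. By the Weierstrass theorem, $h=0$.

**Proof of Proposition 5.** In the proof of Proposition 1, replace $\tau_n$ by $\tau_n\chi_n(x)$. Here $\chi_n$ is smooth, not identically zero, supported in $B_n$, and takes values in $[0,1]$. Lemma A.1 and the proof of (3) are unaffected. We obtain

$$\mathbb E[H(\delta,P)\mid X,Z]=X+\sum_n\tau_n\chi_n(X)\int d\,\check w_n(d)\,\mathrm dd .$$

The sum has compact support. It is infinitely differentiable if $\tau_n$ decreases fast enough.

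It remains to check completeness. Fix $x_*\in\mathbb R^J$. For $x$ in a small complex neighborhood of $x_*$, the function $q(d-x)$ and its first two derivatives in $d$ are holomorphic in $x$ and bounded by $Cf_{x_*}(d)$. The density $f_xQ^0$ of Lemma A.4(a) is linear in these functions. By the estimates in that proof, it too is holomorphic in $x$ and bounded by $Cf_{x_*}(d)$.

Hence the function $\Phi_n$ in the proof of Lemma A.2 is real-analytic. It vanishes on $B_n^+\setminus B_n$, and so on all of $B_n^+$. The moment condition on $B_n$ now reads $\tau_n\chi_n(x)\Pr(Z\in U_n)\iint hw_n=0$. Thus $\iint hw_n=0$, and the rest of the proof of Lemma A.2 applies. ∎
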